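# The cost of superfluous factors in dynamic spatial quantile models with interactive effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ando, Bai, Li and Song (2025) estimate the heterogeneous coefficients of a dynamic spatial quantile model with mean squared error of order $1/\min(N,T)$, and state that this rate survives when too many factors are fitted. We show that this robustness cannot be made locally uniform when the regressors are common to all units. Let $s\ge1$ be the number of superfluous factors. On networks with bounded components, under rank, excitation and eigenvalue spacing conditions, the over-fitted estimator has mean squared error $O(\min(N,T)^{-1/(2s+1)})$, uniformly over parameters whose quantiles are within sampling error of a reference model. We prove a matching lower bound in an explicit example for any number of factors, and at every such reference model with one factor, only an intercept, and three-unit components. In these cases, locally uniform consistency is possible if and only if $s=o(\log\min(N,T))$. On any stable network, a multiple of $\log T$ superfluous factors rules it out.

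## 1 Introduction

Spatial panel models with interactive effects are used to separate spillovers between neighbours from shocks that reach all units. The number of shocks is rarely known, and a common precaution is to fit too many. This paper measures the cost of that precaution in the dynamic spatial quantile model of Ando, Bai, Li and Song (2025), henceforth ABLS. Their Theorem 1 gives mean squared error $\delta_{NT}^2=1/\min(N,T)$ for the unit-specific coefficients. Their Theorem 2 states the same rate for an over-fitted model, under an additional identification condition.

Earlier work on linear panels is largely reassuring. Moon and Weidner (2015) give conditions under which superfluous factors leave the limit distribution of the estimator of Bai (2009) unchanged. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) obtain rates that are uniform over weak factors and need only an upper bound on their number. These results rely on regressor variation that factors cannot absorb. At the other extreme, Moon and Weidner (2018) show that the coefficient on an exactly low-rank regressor is unidentified when the number of factors is unknown.

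The ABLS model falls between these cases. Its spatial and temporal lags are lags of *quantiles*, so idiosyncratic errors never enter them. If the observed regressors are common to all units, every lag is a filtered version of the same few time series. Only the diversity of the filters keeps the lags from being of low rank. The resulting root mean squared error is $\min(N,T)^{-1/(4s+2)}$. Heinrich and Kahn (2018) found the same exponent for finite mixtures with $s$ superfluous components, and our local minimax formulation is modelled on theirs. We are not aware of an earlier rate of this kind for panels.

**Methodological challenges:** Suppose that unit $i$ has quantile path $(1-\gamma_iL)^{-1}f$, where $L$ is the lag operator. About a fraction $h$ of the units have $\gamma_i$ in a given interval of length $h$. A Taylor expansion represents their lagged paths by $s$ series, with error $h^s$. Once these series are admitted as factors, the coefficients of those units can move by a constant amount. This creates mean squared error $h$ in the coefficients while changing the quantiles by only $h^{2s+1}$ in mean square. The lower bounds must realise this calculation exactly within a simultaneous system. Related ill-conditioning is known for Krylov matrices (Beckermann and Townsend, 2017) and under-excited linear systems (Tsiamis and Pappas, 2021).

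**Theoretical challenges:** The upper bound must show that no other choice of $s$ factors does more damage. The identification condition in Theorem 2 of ABLS cannot be used, because it never holds (Remark 1). We replace it by a bound on the number of units whose lags can be nearly absorbed by a given subspace.

There are four results. First, we give lower bounds at every interior parameter, one for arbitrary networks and one for networks with many identical small components. Second, we derive the rate of the over-fitted estimator on networks with bounded components. Third, we show that this rate is optimal, with constants free of $s$. Finally, an example shows that valid confidence sets suffer a polynomial loss for $N\asymp T$, even when the superfluous factors are absent from the data.

Section 2 describes the model and Section 3 the estimation problem. Section 4 states the results, Section 5 relates them to the application in ABLS, and Section 6 concludes. Proofs are in the Supplementary Materials.

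**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are induced matrix norms, and $\|\cdot\|_{\max}$ is the largest absolute entry. On $\mathbb R^T$, distances are measured by $|u|_T=\|u\|/\sqrt T$. The column $M_{i\cdot}$ is the transposed $i$th row of $M$, and $\mathbf e_i$ is a coordinate vector. The lag operator satisfies $(Lu)_1=0$ and $(Lu)_t=u_{t-1}$, and acts on matrices row by row. Positive constants $c,C$ depend only on the fixed quantities in the assumptions, never on $N$, $T$ or $s$.

## 2 Dynamic spatial quantile models with common regressors

Fix $\tau\in(0,1)$. We observe $y_{it}=Q_{it}+\varepsilon_{it}$ for $i\le N$ and $t\le T$. The vector $Q_t$ of $\tau$-quantiles satisfies

$$Q_t=\rho WQ_t+(\gamma+\delta W)Q_{t-1}+Bx_t+\Gamma_t,\qquad Q_0=0. \tag{1}$$

Here $W$ is a known weights matrix with zero diagonal, and $\rho,\gamma,\delta$ are diagonal. The coefficients of interest are $\phi_i=(\rho_i,\gamma_i,\delta_i)'$. The regressors $x_t\in\mathbb R^q$ include an intercept and are **common to all units**. We write $X=(x_1,\dots,x_T)'$ and $B=(b_1,\dots,b_N)'$. The $N\times T$ matrix $\Gamma$ holds the interactive effects. As in ABLS, we condition on the regressors and factors.

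Fix a compact box $\Phi\subset\mathbb R^3$ and a constant $K$. The model with at most $k$ factors is

$$\Theta_k=\{\vartheta=(\phi,B,\Gamma):\ \phi_i\in\Phi,\ \|b_i\|\le K,\ \|\Gamma\|_{\max}\le K,\ \operatorname{rank}\Gamma\le k\}.$$

Let $Q(\vartheta)$ be the $N\times T$ solution of (1). Put $S=(I-\rho W)^{-1}$ and $A=S(\gamma+\delta W)$. The three series multiplying $\phi_i$ form the $T\times3$ matrix

$$Z_i=\big[(WQ)_{i\cdot},\ LQ_{i\cdot},\ L(WQ)_{i\cdot}\big].$$

Let $J_i=J_i(A)$ be the $3\times N$ matrix with rows $\mathbf e_i'WA$, $\mathbf e_i'$ and $\mathbf e_i'W$. Since $Q_t=AQ_{t-1}+S(Bx_t+\Gamma_t)$, every $v\in\mathbb R^3$ satisfies

$$(Z_iv)_t=v'J_iQ_{t-1}+(v'\mathbf e_1)\,\mathbf e_i'WS(Bx_t+\Gamma_t). \tag{2}$$

For $v=(v_1,\dots,v_N)$ with $v_i\in\mathbb R^3$, let $\mathcal Z(v)$ have rows $(Z_iv_i)'$.

**Remark 1.** Assumption G of ABLS, which supports their Theorem 2, requires

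$$\inf_{F(k)}\frac1{NT}\|M_{\Lambda_0}\mathcal Z(v)M_{F(k)}\|^2\ge \frac{\breve c}N\sum_i\|v_i\|^2,$$

where the $M$'s are residual projections and $F(k)$ ranges over normalised $T\times k$ matrices. If only one $v_i$ is nonzero, then $\mathcal Z(v)$ has rank at most one and the left side is zero. The condition therefore fails for every design. We cite ABLS by the numbering of the 2025 version. Their revision of December 2026 strengthens the stability condition, and Assumption A below follows the stronger form.

## 3 Estimation with superfluous factors

The frequentist estimator $\hat\vartheta$ minimises

$$\ell(\vartheta)=\frac1{NT}\sum_{i,t}q_\tau\{y_{it}-Q_{it}(\vartheta)\},\qquad q_\tau(u)=u\{\tau-1(u\le0)\},$$

over $\Theta_k$. Our upper bounds also hold for the minimiser over any subset of $\Theta_k$ that contains the data-generating parameter. Define

$$d(\vartheta,\tilde\vartheta)=\frac{\|Q(\vartheta)-Q(\tilde\vartheta)\|}{\sqrt{NT}},\qquad \mathcal L(\phi,\tilde\phi)=\frac1N\sum_i\|\phi_i-\tilde\phi_i\|^2 .$$

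The quantiles can be estimated without any identification condition.

**Proposition 1.** *Under Assumptions A and B below, $E_\vartheta\, d^2(\hat\vartheta,\vartheta)\le Ck\delta_{NT}^2$ for all $k\ge1$ and $\vartheta\in\Theta_k$.*

Let $\vartheta_0$ be a reference parameter with a fixed number $r\ge1$ of factors, and let $k=r+s$. Proposition 1 suggests the neighbourhood and the local minimax risk

$$\mathcal N_k=\{\vartheta\in\Theta_k:d(\vartheta,\vartheta_0)\le\delta_{NT}\},\qquad R_k(\vartheta_0)=\inf_{\tilde\phi}\sup_{\vartheta\in\mathcal N_k}E_\vartheta\,\mathcal L(\tilde\phi,\phi).$$

In $R_k$, the errors are known to be independent normal variables with unit variance and $\tau$-quantile zero. The infimum covers all estimators, including posterior means and procedures that first select the number of factors.

**Remark 2.** Information criteria of the Bai and Ng (2002) type do not detect the additional factors in $\mathcal N_k$. Take normal errors, fixed $k$ and $\vartheta\in\mathcal N_k$. Then $\ell(\vartheta_0)-\ell(\vartheta)$ has mean and standard deviation $O(\delta_{NT}^2)$. The proof of Proposition 1 gives $\ell(\vartheta)-\ell(\hat\vartheta)=O_p(\delta_{NT}^2)$. A penalty per factor of larger order than $\delta_{NT}^2$ therefore selects at most $r$ factors with probability tending to one.

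## 4 Asymptotic results

### 4.1 Assumptions

Fix $\kappa,\nu\in(0,1)$, $\alpha\in(0,1]$ and an integer $m$. We take $\kappa$ small enough for the normal errors above to satisfy Assumption B.

**Assumption A: Stability.** $\|W\|_1$, $\|W\|_\infty$ and $\|x_t\|$ are at most $K$. For all $\phi\in\Phi^N$, the matrix $S$ exists and $\|A^hS\|_2\vee\|A^hS\|_\infty\le K\nu^h$ for all $h\ge0$.

**Assumption B: Errors.** The $\varepsilon_{it}$ are independent, $P(\varepsilon_{it}\le0)=\tau$, and each has a density of at least $\kappa$ on $[-\kappa,\kappa]$.

**Assumption C: Reference parameter.** $\vartheta_0=(\phi^0,B^0,\Lambda F')$, where the rows $\lambda_i',f_t'$ of $\Lambda,F$ have length $r$ and norm at most $K$. Moreover, $\vartheta_0$ has *margin* $\kappa$: the $\kappa$-ball around each $\phi_i^0$ lies in $\Phi$, and $\|b_i^0\|$ and $\|\Lambda F'\|_{\max}$ are at most $K-\kappa$.

The remaining assumptions concern $\vartheta_0$ only.

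**Assumption D: Factors and loadings.**

(D1) $N^{-1}\Lambda'\Lambda\succeq\kappa I_r$.

(D2) For all $a_h\in\mathbb R^r$ and $c_h\in\mathbb R^q$,
$$\Big|\sum_{h=0}^{m(k+1)}L^h(Fa_h+Xc_h)\Big|_T^2\ge\kappa\sum_{h}\|a_h\|^2 .$$

**Assumption E: Network and rank condition.**

(E1) $W$, and hence $A$, is block diagonal with blocks of order at most $m$. The eigenvalues within each block of $A$ are simple and at least $\kappa$ apart.

(E2) $\|v'J_i[S\Lambda,AS\Lambda,\dots,A^{m-1}S\Lambda]\|\ge\kappa\|v\|$ for every $i$ and $v\in\mathbb R^3$.

**Assumption F: Heterogeneity.** Every closed disc of radius $h$ in $\mathbb C$ contains at most $KN(h^\alpha+N^{-1/2})$ eigenvalues of $A$, counted with multiplicity.

**Remark 3.** Condition (D2) is persistent excitation. It holds with probability tending to one if the entries of $F$ are independent random signs and $k^2=o(T)$. Indeed, let $\mathbf F$ collect the lags of $F$ in (D2), and let $P$ project onto the lags of $X$. Then $E\|\mathbf F'\mathbf F/T-I\|^2$ and $E\|P\mathbf F\|^2/T$ are both $O(k^2/T)$.

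Condition (E2) is a primitive counterpart of condition (E3) in ABLS. It forces each block to contain at least three units.

The leading case of Assumption F is $\alpha=1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it holds with high probability, for large $K$, when the blocks are i.i.d. and their eigenvalues are real with bounded densities.

### 4.2 Lower bounds at every parameter

**Theorem 1.** *Suppose that Assumptions A and C hold.*

*(i) For every network and every $s\ge0$,*
$$R_k(\vartheta_0)\ge c\min\big\{1,\ T^{-1}\nu^{-2\lfloor s/(r+q)\rfloor}\big\}.$$

*(ii) Suppose that $W$ is block diagonal and that at least $\kappa N$ of its blocks equal the same $m\times m$ matrix. Let $p=m(3+q+r)$. Then, for every $s\ge1$,*
$$R_k(\vartheta_0)\ge c\,\delta_{NT}^{2p/(p+2)} .$$

*Both bounds hold for estimating $(\rho_1,\dots,\rho_N)$ alone.*

By part (i), a sufficiently large multiple of $\log T$ superfluous factors keeps the risk bounded away from zero. In the setting of part (ii), a single superfluous factor already costs a power of $\min(N,T)$, however heterogeneous the coefficients are.

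### 4.3 The optimal rate

**Theorem 2.** *Under Assumptions A–F, for every $s\ge0$,*
$$\sup_{\vartheta\in\mathcal N_k}E_\vartheta\,\mathcal L(\hat\phi,\phi)\le C\,\delta_{NT}^{2\alpha/(2s+\alpha)} .$$

For $s=0$ this is the rate of ABLS. The estimator does not use $r$, $\alpha$ or $\vartheta_0$. The following design shows that the exponent cannot be improved for any $s\ge1$.

**Example.** Let $N=3G$, with $G$ a multiple of $r$. The network consists of triangles $g=0,\dots,G-1$, with weights $1/2$. Take $\Phi=[-\frac14,\frac14]\times[-\frac25,\frac25]\times[-\frac14,\frac14]$ and $B^0=0$. In triangle $g$, set

$$\gamma=\operatorname{diag}(0.1,0.2,0.3),\quad\delta=0,\quad\rho=\operatorname{diag}(\theta+z_g,\theta,\theta),\quad z_g=\theta(g/G)^{1/\alpha},$$

where $\theta>0$ is a small absolute constant. All three units have loading $\mathbf e_{1+(g\bmod r)}$. The regressors and factors are any bounded series satisfying (D2).

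**Theorem 3.** *Let $s\ge1$.*

*(i) Suppose that $r=1$, that the intercept is the only regressor, and that all blocks have three units. At every $\vartheta_0$ satisfying Assumptions A, C and E,*
$$R_k(\vartheta_0)\ge c\,\delta_{NT}^{2/(2s+1)} .$$
*If Assumptions D and F also hold, with $\alpha=1$, then $R_k(\vartheta_0)\asymp\min(N,T)^{-1/(2s+1)}$.*

*(ii) For every $r$, $q$ and $\alpha$, the Example satisfies Assumptions A and C–F with suitable constants, and*
$$R_k(\vartheta_0)\asymp\min(N,T)^{-\alpha/(2s+\alpha)} .$$
*The lower bound holds for estimating $(\rho_1,\dots,\rho_N)$ alone.*

**Remark 4.** With $\alpha=1$, one superfluous factor reduces the exponent from $1$ to $1/3$, and a second reduces it to $1/5$. The constants do not depend on $s$. Hence, wherever Theorem 3 gives a two-sided rate and $N,T\to\infty$,
$$R_k(\vartheta_0)\to0\quad\Longleftrightarrow\quad s=o\{\log\min(N,T)\}.$$

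The last theorem concerns data generated by $\vartheta_0$ itself. Call a confidence set for $\phi$ *valid* if its coverage is at least $0.95$ at every $\vartheta\in\Theta_k$. Its *size* is the supremum of $\mathcal L$ over pairs of its elements.

**Theorem 4.** *(i) In the Example, with normal errors and $s\ge1$, every valid confidence set has size at least $c(NT)^{-\alpha/(2s+\alpha)}$ with $P_{\vartheta_0}$-probability at least $0.65$.*

*(ii) Under Assumptions A–F, some valid confidence set has size at most $C\delta_{NT}^{2\alpha/(2s+\alpha)}$ with $P_{\vartheta_0}$-probability at least $0.95$.*

For $N=T$ and $s=\alpha=1$, the lower bound is $N^{-2/3}$, whereas $\delta_{NT}^2=N^{-1}$.

**Remark 5.** The lower bounds concern uniform estimation and valid inference. They do not show that $\hat\vartheta$ is slow at $\vartheta_0$ itself, so they do not contradict the pointwise conclusion of Theorem 2 in ABLS. They also do not apply when all units have regressors with idiosyncratic time variation. The exponent in Theorem 3 is exact, but for $N\asymp T$ the two exponents in Theorem 4 differ by a factor of two.

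## 5 Implications for the analysis of gasoline prices

ABLS explain station prices by lockdown, year, month, weekday and brand dummies. The first four are common to all stations. Brand acts as an intercept at any station that does not change brand. Apart from brand changes, the design therefore has the form (1). The weights link stations within a five-minute drive, and the sampler exploits the resulting block structure. The number of factors is handled by setting a large upper bound.

In a design of the form (1), equation (2) shows that spillovers are distinguished from common shocks only through $J_iQ_{t-1}$. For an isolated pair of stations, $J_i$ has rank at most two, so one direction of $\phi_i$ is unidentified even when $k=r$. For larger components, the precision that can be guaranteed depends on the upper bound $k$. This argues for reporting estimated spillovers at several values of $k$, and for seeking station-specific regressors that vary over time. Our bounds concern rates and give no numerical verdict on the published estimates.

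## 6 Conclusion

When quantiles are lagged and regressors are common, superfluous factors change the exponent of the local minimax rate. Under Assumptions A–F and for $s\ge1$, the best general rate is $\min(N,T)^{-\alpha/(2s+\alpha)}$, and the over-fitted quantile estimator attains it. The exact rate on large connected networks and the exact size of optimal confidence sets remain open.

## Supplementary Materials

### S.1 Preliminaries and proof of Proposition 1

Define $\mathcal D_\phi Q=Q-\rho WQ-(\gamma+\delta W)LQ$. By Assumption A, both $\mathcal D_\phi$ and $\mathcal D_\phi^{-1}=\sum_hA^hSL^h$ are bounded by $C$ as operators for $\|\cdot\|$ and for $\|\cdot\|_{\max}$. Thus $Q$ and $Z_i$ have bounded entries on $\Theta_k$. The eigenvalues of $A$ have modulus at most $\nu$.

Subtracting (1) at $\vartheta^*$ from (1) at $\vartheta$ gives

$$\mathcal D_\phi(Q-Q^*)=\mathcal Z^*(\phi-\phi^*)+(B-B^*)X'+\Gamma-\Gamma^*, \tag{3}$$

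where stars denote evaluation at $\vartheta^*$.

*A covering bound.* Warren (1968) shows that $M\ge n_0$ polynomials of degree at most two in $n_0$ variables realise at most $(8eM/n_0)^{n_0}$ sign vectors without zeros. We combine this with the random sampling argument of Dudley (1978). Zhang and Kileel (2023) give related bounds.

Let $u\le1$. Consider $P$ points that are $u$-separated, lie in the unit ball, and belong to the image of a quadratic map on $\mathbb R^{n_0}$. For two such points $x,y$, the angle between $(x,1)$ and $(y,1)$ is at least $u/2$. A Gaussian random hyperplane therefore separates these vectors with probability at least $u/(2\pi)$. By a union bound, some $M=\lceil4\pi u^{-1}\log P\rceil$ hyperplanes strictly separate all pairs.

If $a=n_0^{-1}\log P\ge1$, Warren's bound gives $a\le\log(Ca/u)\le\log(C/u)+a/2$. In all cases,

$$\log P\le2n_0\log(C/u). \tag{4}$$

*Proof of Proposition 1.* Let $\vartheta^*$ generate the data, and put $n=k(N+T)$. Let $\mathcal H_R$ be the set of differences $\Delta=Q(\vartheta)-Q^*$ with $\vartheta\in\Theta_k$ and $\|\Delta\|\le R$.

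By (3), $\Delta=\mathcal D_\phi^{-1}U$ with $\|U\|\le CR$. After factorising $\Gamma$, the matrix $U$ is a quadratic function of at most $Cn$ variables. The resolvent identity shows that $\mathcal D_\phi^{-1}-\mathcal D_{\tilde\phi}^{-1}$ has operator norm at most $C\max_i\|\phi_i-\tilde\phi_i\|$. Cover the values of $U$ using (4), and cover $\Phi^N$ by a grid. This covers $\mathcal H_R$ by $(C/u)^{Cn}$ balls of radius $uR$.

Put $\mathbb M(\Delta)=\sum_{i,t}\{q_\tau(\varepsilon_{it}-\Delta_{it})-q_\tau(\varepsilon_{it})\}$. The entries of $\Delta$ are bounded, so Assumption B gives

$$E\,\mathbb M(\Delta)=\sum_{i,t}\int_0^{\Delta_{it}}\{P(\varepsilon_{it}\le z)-\tau\}\,dz\ge c\|\Delta\|^2 .$$

By Hoeffding's inequality, $\mathbb M-E\mathbb M$ has sub-Gaussian increments for $\|\cdot\|$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) then yields

$$P\Big\{\sup_{\mathcal H_R}|\mathbb M-E\mathbb M|>CR(\sqrt n+z)\Big\}\le2e^{-z^2}.$$

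The fitted difference satisfies $\mathbb M(\hat\Delta)\le0$. Hence $P(R/2<\|\hat\Delta\|\le R)\le2e^{-cR^2}$ whenever $R^2\ge Cn$. Summing over dyadic $R$ gives $E\|\hat\Delta\|^2\le Cn$. ∎

### S.2 Proof of Theorem 1

All the lower bounds use the following lemma.

**Lemma 1.** *Let $\vartheta^*\in\Theta_k$ have margin $\kappa/2$ and satisfy $d(\vartheta^*,\vartheta_0)\le\delta_{NT}/2$. Let the rows of $\Gamma^*$ lie in a space $\mathcal F$ of dimension at most $k$. Suppose that, for $n$ units $i$, there are unit vectors $v_i$ with*
$$Z_i^*v_i=u_i+Xc_i+w_i,\qquad u_i\in\mathcal F,\quad\|u_i\|_{\max}+\|c_i\|\le C,\quad|w_i|_T\le\eta .$$
*Then $R_k(\vartheta_0)\ge c\,(n/N)\min\{1,(T\eta^2)^{-1}\}$. If every $v_i=\mathbf e_1$, the bound holds for $\rho$ alone.*

*Proof.* Let $a=c_0\min\{1,(T\eta^2)^{-1/2}\}$. For $\sigma\in\{-1,1\}^n$, obtain $\vartheta_\sigma$ from $\vartheta^*$ by setting, on the $n$ units,

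$$\phi_i=\phi_i^*+a\sigma_iv_i,\qquad b_i=b_i^*-a\sigma_ic_i,\qquad\Gamma_{i\cdot}=\Gamma_{i\cdot}^*-a\sigma_iu_i .$$

For small $c_0$ we have $\vartheta_\sigma\in\Theta_k$. The right side of (3) has rows $a\sigma_iw_i$ on these units and is zero elsewhere. Thus

$$\|Q(\vartheta_\sigma)-Q^*\|^2\le Ca^2nT\eta^2\le n/4 .$$

It follows that $\vartheta_\sigma\in\mathcal N_k$ and $\mathrm{KL}(P_{\vartheta_\sigma},P_{\vartheta^*})\le n/8$.

Let $\sigma$ be uniform. Since its coordinates are independent, the mutual informations with the data $Y$ satisfy $\sum_iI(\sigma_i;Y)\le I(\sigma;Y)\le n/8$. Given an estimator $\tilde\phi$, guess $\sigma_i$ by the sign of $v_i'(\tilde\phi_i-\phi_i^*)$, and let $p_i$ be the error probability. The inequalities of Fano and Pinsker give $2(1/2-p_i)^2\le I(\sigma_i;Y)$. The average of the $p_i$ is therefore at least $1/4$. Each error contributes at least $a^2/N$ to the loss. ∎

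*Proof of part (i).* Take $\vartheta^*=\vartheta_0$, all $N$ units, and $v_i=\mathbf e_1$. By Assumption A,

$$Z_i\mathbf e_1=\sum_{h\ge0}L^h(Fa_{ih}+Xc_{ih}),\qquad\|a_{ih}\|+\|c_{ih}\|\le C\nu^h .$$

Let $j=\lfloor s/(r+q)\rfloor$. Let $\mathcal F$ be spanned by the columns of $F$ and of $L^hF,L^hX$ for $1\le h\le j$. Its dimension is at most $k$, and Lemma 1 applies with $\eta=C\nu^j$.

*Proof of part (ii).* The values $(\phi_i^0,b_i^0,\lambda_i)$ in each of the identical blocks form a point in a bounded subset of $\mathbb R^p$. Partition this set into at most $Ch^{-p}$ cells of diameter $h\le1$. Some cell contains at least $n=\lceil cNh^p\rceil$ blocks. Select $n$ of them, and form $\vartheta^*$ by giving them all the values of the first.

Only $n-1\le cNh^p$ blocks change, and by (3) their quantiles change by at most $Ch$. Hence $d^2(\vartheta^*,\vartheta_0)\le Ch^{p+2}$. This is at most $\delta_{NT}^2/4$ when $h=c_1\delta_{NT}^{2/(p+2)}$ and $c_1$ is small.

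The first units of the selected blocks now share one series $Z_i^*\mathbf e_1$. Add it to the span of $F$ and apply Lemma 1 with $\eta=0$. ∎

### S.3 Proof of Theorem 2

In this section $Z_i$, $J_i$, $A$ and $S$ are evaluated at $\vartheta_0$, and Assumptions A and C–F are in force. Let $\mathcal V_0=\operatorname{span}(X,F)$. Unit $i$ is *$\eta$-absorbed* by a space $\mathcal V$ if $\operatorname{dist}(Z_iv,\mathcal V)\le\eta$ for some unit vector $v$.

**Lemma 2.** *Let $\mathcal V\supseteq\mathcal V_0$ and $\dim\mathcal V\le\dim\mathcal V_0+j$. If $1\le j\le k$, the fraction of $\eta$-absorbed units is at most $C(\eta^{\alpha/j}+j^2N^{-1/2})$. If $j=0$, no unit is $\eta$-absorbed for $\eta<c$.*

*Proof.* Let $j\ge1$, and let $n$ blocks contain an absorbed unit. We may assume that $n\ge C_1j^2\sqrt N$ for a large constant $C_1$. Put $h_1=(n/N)^{1/\alpha}$ and $h_0=N^{-1/(2\alpha)}$.

*Step 1: choosing blocks with separated spectra.* Draw $g_0,\dots,g_j$ independently and uniformly from the $n$ blocks. Let $D_{ab}$ be the smallest distance between an eigenvalue of block $g_a$ and an eigenvalue of block $g_b$. For $a\ne b$ and $h\ge h_0$, Assumption F gives

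$$P(D_{ab}\le h\mid g_a)\le2mK(h/h_1)^\alpha .$$

By the choice of $C_1$, all the $D_{ab}$ exceed $h_0$ with probability at least $3/4$.

The variables $Y_{ab}=\{h_1/\max(D_{ab},h_0)\}^{\alpha/2}$ satisfy $P(Y_{ab}\ge y\mid g_a)\le2mKy^{-2}$. For fixed $a$, they are independent given $g_a$. Thus $E\prod_{b\ne a}Y_{ab}\le C^j$. By Markov's inequality, all $j+1$ products are at most $4(j+1)C^j$ with probability at least $3/4$. We can therefore fix distinct blocks, with disjoint spectra, such that

$$\prod_{b\ne a}D_{ab}\ge(ch_1)^j\qquad\text{for every }a. \tag{5}$$

*Step 2: a near linear relation.* In block $g_a$, choose an absorbed series $\zeta_a=Z_iv$. The $j+1$ nearest points in $\mathcal V$ are linearly dependent modulo $\mathcal V_0$. After relabelling, there are weights with $\omega_0=1$ and $|\omega_a|\le1$ such that

$$\operatorname{dist}\Big(\sum_a\omega_a\zeta_a,\mathcal V_0\Big)\le(j+1)\eta .$$

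Let $\Pi_\mu$ be the spectral projectors of block $g_a$, and put $\psi_\mu'=v'J_i\Pi_\mu S\Lambda$. By (2), modulo $\mathcal V_0$,

$$\zeta_a\equiv\sum_\mu L(1-\mu L)^{-1}(F\psi_\mu+X\tilde\psi_\mu)$$

for some vectors $\tilde\psi_\mu$. Since $v'J_iA^hS\Lambda=\sum_\mu\mu^h\psi_\mu'$, condition (E2) provides an eigenvalue $\mu_0$ of block $g_0$ with $\|\psi_{\mu_0}\|\ge c$.

Let $\Sigma$ be the union of the $j+1$ spectra, and let $M=|\Sigma|\le m(j+1)$. Write $\omega_\mu$ for the weight of the block containing $\mu$. For suitable vectors $a_*,c_*$, the series

$$\xi=Fa_*+Xc_*+\sum_{\mu\in\Sigma}\omega_\mu L(1-\mu L)^{-1}(F\psi_\mu+X\tilde\psi_\mu)$$

satisfies $|\xi|_T\le(j+1)\eta$.

*Step 3: extracting a residue.* We filter by the characteristic polynomial, a standard device in the theory of persistent excitation (Green and Moore, 1986). The operator $\prod_{\mu\in\Sigma}(1-\mu L)$ has norm at most $2^M$. It maps $\xi$ to $\sum_{h=0}^ML^h(Fa_h+Xc_h)$, where

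$$\sum_{h=0}^Ma_hz^{M-h}=\prod_{\mu\in\Sigma}(z-\mu)\Big\{a_*+\sum_{\mu\in\Sigma}\frac{\omega_\mu\psi_\mu}{z-\mu}\Big\}.$$

Condition (D2), applied to real and imaginary parts, gives $\sum_h\|a_h\|\le C^{j+1}\eta$. Evaluating the polynomial at $z=\mu_0$ yields

$$\|\psi_{\mu_0}\|\prod_{\mu\in\Sigma\setminus\{\mu_0\}}|\mu_0-\mu|\le C^{j+1}\eta. \tag{6}$$

By (E1), each block has at most one eigenvalue at distance less than $\kappa/2$ from $\mu_0$. The left side of (6) is therefore at least $c^{j+1}\prod_{b\ne0}D_{0b}$. Together with (5), this gives $h_1\le C\eta^{1/j}$, that is, $n/N\le C\eta^{\alpha/j}$.

For $j=0$, Steps 2 and 3 apply to a single block, and (6) gives $\eta\ge c$. ∎

**Lemma 3.** *For $\vartheta\in\Theta_k$, let $\epsilon=\max\{d(\vartheta,\vartheta_0),\delta_{NT}\}$. Then $\mathcal L(\phi,\phi^0)\le C\epsilon^{2\alpha/(2s+\alpha)}$.*

*Proof.* The loss is bounded, and $\epsilon^{2\alpha/(2s+\alpha)}\ge N^{-1/(2s+1)}$. The claim is thus trivial if $N$ is bounded or $s\ge\log N$. We may assume that $N$ is large and that $k^2N^{-1/2}\le N^{-1/3}$.

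Put $v_i=\phi_i-\phi_i^0$. Let $\mathcal W$ be spanned by the columns of $X$ and the rows of $\Gamma$, and let $M_{\mathcal W}$ project onto its orthogonal complement. By (3), the numbers $\epsilon_i=\operatorname{dist}(Z_iv_i-F\lambda_i,\mathcal W)$ satisfy $N^{-1}\sum_i\epsilon_i^2\le C\epsilon^2$.

*Step 1: $\mathcal W$ nearly contains $F$.* Apply Lemma 2 to $\mathcal V_0+\mathcal W$, with $j=k$ and $\eta=c_0^k$. For small $c_0$, at most a fraction $\kappa/(2K^2)$ of the units is absorbed.

Every other unit has $\|v_i\|\le c_0^{-k}\epsilon_i$, and so $|M_{\mathcal W}F\lambda_i|_T\le C^k\epsilon_i$. By (D1), the sum of $\lambda_i\lambda_i'/N$ over these units is at least $\kappa I_r/2$. Hence

$$\beta:=\|M_{\mathcal W}F\|/\sqrt T\le C^k\epsilon .$$

*Step 2: only $s$ directions remain.* We construct $\mathcal V\supseteq\mathcal V_0$, with at most $s$ extra dimensions, such that

$$\operatorname{dist}(w,\mathcal V)\le2\kappa^{-1/2}\beta|w|_T\qquad\text{for all }w\in\mathcal W. \tag{7}$$

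If $\beta\ge\sqrt\kappa/2$, take $\mathcal V=\mathcal V_0$. Otherwise put $\tilde F=M_XF-M_{\mathcal W}F$. Its columns lie in $\mathcal W$ and are orthogonal to $X$. By (D2), $|\tilde Fa|_T\ge\sqrt\kappa\|a\|/2$. The orthogonal complement $\mathcal U$ of $\operatorname{span}(X,\tilde F)$ in $\mathcal W$ thus has dimension at most $k-r=s$.

Take $\mathcal V=\mathcal V_0+\mathcal U$. Any $w\in\mathcal W$ decomposes orthogonally as $Xc+\tilde Fa+u$, with $u\in\mathcal U$ and $\|a\|\le2\kappa^{-1/2}|w|_T$. Since $w+M_{\mathcal W}Fa\in\mathcal V$, (7) follows.

*Step 3: balancing.* Apply (7) to the projection of the bounded series $Z_iv_i-F\lambda_i$ onto $\mathcal W$. This gives $\operatorname{dist}(Z_iv_i,\mathcal V)\le\epsilon_i+C\beta$, and hence

$$\frac1N\sum_i\operatorname{dist}^2(Z_iv_i,\mathcal V)\le C_2^k\epsilon^2 .$$

For $s=0$, the case $j=0$ of Lemma 2 finishes the proof. For $s\ge1$, treat the $\eta$-absorbed units and the others separately:

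$$\mathcal L(\phi,\phi^0)\le C(\eta^{\alpha/s}+N^{-1/3})+C_2^k\epsilon^2/\eta^2 .$$

Choose $\eta^{2+\alpha/s}=C_2^k\epsilon^2$. The claim follows because $k\alpha/(2s+\alpha)\le r$ and $N^{-1/3}\le\epsilon^{2\alpha/(2s+\alpha)}$. ∎

*Proof of Theorem 2.* For $\vartheta\in\mathcal N_k$, apply Lemma 3 to both $\vartheta$ and $\hat\vartheta$. This gives

$$\mathcal L(\hat\phi,\phi)\le C\{d^2(\hat\vartheta,\vartheta)+\delta_{NT}^2\}^{\alpha/(2s+\alpha)}.$$

Now use Jensen's inequality, Proposition 1 and the bound $k^{\alpha/(2s+\alpha)}\le C$. ∎

### S.4 Proof of Theorem 3

The upper bounds follow from Theorem 2.

*Part (i).* Let $h=c_1\delta_{NT}^{2/(2s+1)}$, with $c_1$ small. Each $3\times3$ block of $A$ has a real eigenvalue in $[-\nu,\nu]$; choose one per block. By the pigeonhole principle, we can select $n=\lceil Nh/9\rceil$ blocks whose chosen eigenvalues lie in an interval of length $h$. Let $\bar\mu$ be one of these eigenvalues. Writing $f=F$, define

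$$H=L(1-\bar\mu L)^{-1},\qquad\mathcal F=\operatorname{span}(f,Hf,\dots,H^sf).$$

The operator $H$ is bounded by $(1-\nu)^{-1}$ for $\|\cdot\|_{\max}$. We modify each selected block as follows, with all matrices restricted to that block.

*Moving the eigenvalue.* Let $\mu$ be the chosen eigenvalue and $z=\mu-\bar\mu$. Write its spectral projector as $\xi\pi'$, with $\|\pi\|=1$. The projector equals $\prod_{\tilde\mu\ne\mu}(A-\tilde\mu I)/(\mu-\tilde\mu)$, so (E1) gives $\|\xi\|\le C$. Put $A^*=A-z\xi\pi'$.

The equation $(I-\rho^*W)A^*=\gamma^*+\delta^*W$ is equivalent to

$$\mathbf e_i'A^*=(\phi_i^*)'J_i(A^*),\qquad i=1,2,3.$$

By (E2), the $3\times3$ matrices $J_i(A)$ have bounded inverses. For small $c_1$, so do the $J_i(A^*)$. The equations therefore have a solution with $\|\phi_i^*-\phi_i^0\|\le Ch$.

*Compensating through the inputs.* The reference quantiles are $Q^0=(I-AL)^{-1}V$, where $V=S(B^0\mathbf 1'+\Lambda f')$. Write $V'\pi=\beta_0\mathbf 1+\beta_1f$, with $\beta_0=\pi'SB^0$ and $\beta_1=\pi'S\Lambda$. Define

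$$V^*=V+\xi\Big\{\frac{\beta_0z}{1-\mu}\mathbf 1+\beta_1\sum_{l=1}^{s-1}(zH)^lf\Big\}'.$$

Set $B^*\mathbf 1'+\Gamma^*=(I-\rho^*W)V^*$, assigning the terms in $\mathbf 1$ to $B^*$. The rows of $\Gamma^*$ lie in $\mathcal F$. The entries of $B^*$ and $\Gamma^*$ are within $Ch$ of their reference values, so $\vartheta^*$ has margin $\kappa/2$.

We have $Q^*=(I-A^*L)^{-1}V^*$, and hence $(I-\xi\pi')(Q^*-Q^0)=0$. Using $1-\mu L=(1-\bar\mu L)(1-zH)$, the remaining components are

$$
\begin{aligned}
(Q^0)'\pi&=\beta_1(1-\bar\mu L)^{-1}\sum_{l\ge0}(zH)^lf+\frac{\beta_0}{1-\mu}(1-\mu^t)_{t\le T},\\
(Q^*)'\pi&=\beta_1(1-\bar\mu L)^{-1}\sum_{l=0}^{s-1}(zH)^lf+\frac{\beta_0}{1-\mu}(1-\bar\mu^t)_{t\le T}.
\end{aligned}
$$

They differ by at most $(Ch)^s+CT^{-1/2}$ in $|\cdot|_T$. At most $n-1\le Nh/9$ blocks change. For small $c_1$, not depending on $s$,

$$d^2(\vartheta^*,\vartheta_0)\le Ch\{(Ch)^{2s}+T^{-1}\}\le\delta_{NT}^2/4 .$$

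*Applying Lemma 1.* Take one unit $i$ in each selected block. Since $J_i(A^*)$ is invertible, there is a unit vector $v_i$ with $v_i'J_i(A^*)=\omega\pi'$ and $|\omega|\le C$. By (2),

$$Z_i^*v_i=\omega\beta_1\sum_{l=0}^{s-1}z^lH^{l+1}f+\frac{\omega\beta_0}{1-\mu}(1-\bar\mu^{t-1})_{t\le T}+(v_i'\mathbf e_1)(WV^*)_{i\cdot}.$$

This is the sum of a bounded element of $\mathcal F$, a bounded multiple of $\mathbf 1$, and a geometric transient of size $O(T^{-1/2})$ in $|\cdot|_T$. Lemma 1 with $\eta=CT^{-1/2}$ gives $R_k(\vartheta_0)\ge ch$. ∎

*Part (ii): checking the assumptions.* In the Example, $\|W\|_1=\|W\|_2=\|W\|_\infty=1$. On $\Phi^N$, the induced norms of $S$ and $A$ are at most $4/3$ and $13/15$. This gives Assumption A. Assumption C and (D1) are immediate.

At $\rho=0$, the eigenvalues of a block are $0.1$, $0.2$ and $0.3$. The matrix $J_i$ has determinant $\pm(\gamma_j-\gamma_l)/4\ne0$, where $j,l$ are the neighbours of $i$. The matrix $[\Lambda,A\Lambda,A^2\Lambda]$ contains a nonsingular Vandermonde matrix. By continuity, Assumption E holds with $m=3$ for small $\theta$, and the eigenvalues remain real.

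The eigenvalues are the roots of $\chi(\mu)=\det\{\mu(I-\rho W)-\gamma\}$. Expanding the determinant gives

$$\frac{\partial\chi}{\partial\rho_1}=-\frac{\theta\mu^2}{4}\,(2\mu-0.5+\theta\mu).$$

For small $\theta$, this is nonzero near $0.1$, $0.2$ and $0.3$. By the implicit function theorem, each eigenvalue has derivative bounded away from zero on $\rho_1\in[\theta,2\theta]$. An interval of length $h$ contains at most $G(h/\theta)^\alpha+1$ of the $z_g$. Assumption F follows.

*Part (ii): the lower bound.* For $\epsilon\in(0,1]$, let $h=c_1\epsilon^{2/(2s+\alpha)}$, with $c_1<\theta$ small. Select the $n$ blocks with $g\equiv0\pmod r$ and $z_g\le h$. They include block $0$ and share its loadings. Their number satisfies $n\ge cNh^\alpha$ and $n-1\le CNh^\alpha$.

Let $\mathcal D$ be the operator $\mathcal D_\phi$ of block $0$, and now define

$$Hu=\{W\mathcal D^{-1}(\mathbf e_1u')\}_{1\cdot}.$$

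This operator is bounded for $\|\cdot\|_{\max}$. Let $Q^{(g)}$ be the quantile matrix of block $g$, and put $\zeta_g=(WQ^{(g)})_{1\cdot}$. For a selected block, (1) gives

$$Q^{(g)}=Q^{(0)}+z_g\mathcal D^{-1}(\mathbf e_1\zeta_g'),\qquad\zeta_g=\zeta_0+z_gH\zeta_g=\sum_{l\ge0}(z_gH)^l\zeta_0 .$$

To form $\vartheta^*$, give every selected block the coefficients of block $0$. Add $z_g\sum_{l=0}^{s-2}(z_gH)^l\zeta_0$ to the interactive effect of its first unit, the sum being empty if $s=1$. This addition has entries at most $Ch$, so $\vartheta^*$ has margin $\kappa/2$. The rows of $\Gamma^*$ lie in

$$\mathcal F=\operatorname{span}(F,\zeta_0,H\zeta_0,\dots,H^{s-1}\zeta_0).$$

The first unit of each selected block satisfies

$$Z_i^*\mathbf e_1=\sum_{l=0}^{s-1}(z_gH)^l\zeta_0\in\mathcal F .$$

The quantiles of that block change by $-z_g\mathcal D^{-1}\big(\mathbf e_1\{\sum_{l\ge s-1}(z_gH)^l\zeta_0\}'\big)$, whose entries are at most $(Ch)^s$ in absolute value. Block $0$ does not change. Hence

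$$d^2(\vartheta^*,\vartheta_0)\le(Ch)^{2s+\alpha}\le\epsilon^2/4. \tag{8}$$

Take $\epsilon=\delta_{NT}$. Lemma 1 with $\eta=0$ and $v_i=\mathbf e_1$ gives $R_k(\vartheta_0)\ge ch^\alpha$. ∎

### S.5 Proof of Theorem 4

*Part (i).* We use the two-point argument for confidence sets (see Low, 1997). Take $\epsilon=(NT)^{-1/2}$ in the last construction. Let $\vartheta_1\in\Theta_k$ be the parameter $\vartheta_\sigma$ of Lemma 1 with every $\sigma_i=-1$.

Since $\eta=0$, we have $Q(\vartheta_1)=Q^*$. By (8), $\|Q(\vartheta_1)-Q(\vartheta_0)\|\le1/2$. Pinsker's inequality then bounds the total variation distance between the two laws by $1/4$.

The spatial coefficients of $\vartheta_0$ and $\vartheta_1$ differ by at least a constant on $n$ units. Thus $\mathcal L(\phi^0,\phi^1)\ge c(NT)^{-\alpha/(2s+\alpha)}$. Under $\vartheta_0$, a valid set contains both points with probability at least $1-0.05-0.05-0.25=0.65$.

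*Part (ii).* Take the coefficients of all $\vartheta\in\Theta_k$ with $d^2(\vartheta,\hat\vartheta)\le20Ck\delta_{NT}^2$, where $C$ is the constant in Proposition 1. By Markov's inequality, the data-generating parameter meets this condition with probability at least $0.95$, so the set is valid. When $\vartheta_0$ meets the condition, every $\vartheta$ that meets it has $d^2(\vartheta,\vartheta_0)\le80Ck\delta_{NT}^2$. Lemma 3 then bounds the size. ∎
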